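# On the Comparison of Time Preferences in Markovian Persuasion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Markovian persuasion game started from an invariant distribution, the sender's value is known to be non-increasing in her discount factor. We ask which other changes in the weights she assigns to the stages have this effect in every such game. We prove that weights $\eta$ never give a higher value than weights $\theta$ if and only if $\eta$ is the convolution of $\theta$ with a probability on the integers. Three states suffice to detect any failure of this condition, and two do not. For payoffs in $[0,1]$, the largest gain from replacing $\theta$ by $\eta$ is the total variation distance from $\eta$ to these convolutions. It follows that the $m$-stage value is always at most the $n$-stage value exactly when $n$ divides $m$. For strictly positive weights, more patience never helps exactly when the weights are proportional to a renewal sequence. We also show that every continuous non-increasing function on $[0,1]$ is a uniform limit of discounted value trajectories of three-state games. Finally, we determine the corresponding orders for a receiver who knows the state preceding the game, for Markov chain games, and for Aumann–Maschler games.

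**MSC Subject Classification:** 91A25, 91A27, 91A28

## 1 Introduction

**The Markovian persuasion game.** In Bayesian persuasion (Kamenica and Gentzkow [8]), an informed sender commits to a way of disclosing information in order to steer the action of a receiver. In the Markovian version (Ely [4]; Renault, Solan, and Vieille [15]; Lehrer and Shaiderman [11, 12]), the state follows a Markov chain and the sender signals at every stage to a myopic receiver. What she discloses today stays with him tomorrow, so her value depends on how she weighs the stages.

Shaiderman [17] proved that when the chain starts from an invariant distribution, the $\delta$-discounted value is non-increasing in $\delta$. This suggests a broader principle: a sender who cares more about the future is more constrained by her own disclosures, and is therefore worse off. Is there such a principle? Does a longer horizon hurt her? Does a weaker present bias? We answer by finding all pairs of weight sequences whose values are ranked in the same way in every game. We are not aware of an earlier treatment of this question.

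**The main results.** Let $\theta$ and $\eta$ be probabilities on the set of stages, and let the chain be stationary. Theorem 1 states that $\eta$ never gives a higher value than $\theta$ if and only if $\eta$ is a mixture of translates of $\theta$. When it is not, the inequality fails in a game with three states, and also in a game with two actions. The theorem also gives the exact size of the worst failure for payoffs in $[0,1]$.

The broader principle is thus false. For example, three stages can be strictly better than two (Corollary 1). Theorem 2 identifies the strictly positive weights for which the principle does hold: they are those proportional to a renewal sequence. Geometric, quasi-hyperbolic, and summable hyperbolic weights are among them.

Theorem 3 shows that, up to uniform approximation, monotonicity and continuity are the only restrictions on the discounted value as a function of $\delta$. Theorem 4 concerns a receiver who knows the state preceding the game. There patience helps a discounting sender [12], and the order turns out to be generated by restarts rather than translations.

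**The imitation and lock-in technique.** A sender can imitate any of her policies on a different schedule, for instance by starting it late. This gives the sufficient conditions, by an extension of arguments in [12, 17, 18]. The main work lies in the converses. Given a finite sequence of rewards, we build games in which the sender can collect that sequence, but can do essentially nothing better than reschedule it in the permitted ways. A minimax argument then shows that imitation accounts for every comparison that holds in all games.

**Connection to zero-sum repeated games with incomplete information.** Theorem 5 extends Theorems 1–4 to the Markov chain games of Renault [14]. Theorem 6 treats the constant-state games of Aumann and Maschler [1]. Their order is generated by all increasing changes of time, and two states suffice to detect it. The classical monotonicity of their $n$-stage and discounted values (see Sorin [18]) is a special case. The difference between the two orders explains why only the discounted monotonicity survives under Markov dynamics.

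**Additional related literature.** Lehrer [10] and Yariv [21] found non-monotone $n$-stage values in repeated games with signals. In our examples all actions are observed. General stage weights appear in the asymptotic theory of repeated games, for example in [3]. Quah and Strulovici [13] and Whitmeyer [20] define orders of patience, and we use the former. Renou and Venel [16] compare information sources for given weights, whereas we compare weights for a player who designs the information.

The convolution order is familiar in statistics as the Blackwell order of translation experiments (Boll [2]; see Lehmann [9]). The distance in Theorem 1 is, up to normalization, Torgersen's formula [19] for their Le Cam deficiency. So Theorem 1 says that the sender always weakly prefers $\theta$ to $\eta$ exactly when a statistician would prefer $\theta$ to $\eta$ as a noise distribution.

**Organization of the paper.** Section 2 describes the model and Section 3 states the results. Section 4 collects three tools. Section 5 proves Theorems 1 and 4, Section 6 proves Theorems 2 and 3, and Section 7 treats zero-sum games. Appendix A contains explicit calculations.

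## 2 The Markovian Persuasion Model

### 2.1 The Utilities

There are a finite set of states $K$ and a finite set of actions $B$. The sender and the receiver have utilities $U,W:K\times B\to\mathbb R$, respectively. At a belief $p\in\Delta(K)$, the receiver chooses an action that maximizes his expected utility, and he breaks ties in the sender's favor. We write $u(p)$ for the sender's resulting expected utility. A game has *payoffs in $[0,1]$* if $0\le U\le1$.

### 2.2 The Dynamics and the Beliefs

The states $(X_n)_{n\ge1}$ form a Markov chain with initial law $q$ and transition matrix $M$. The sender commits to a policy $\sigma$. At stage $n$ it draws a signal $s_n$, from a finite set of her choice, by a lottery that depends on $X_1,\dots,X_n$ and $s_1,\dots,s_{n-1}$. By Kuhn's theorem, she may also use private randomization.

The receiver observes only the signals. His belief $p_n$ is the law of $X_n$ given $s_1,\dots,s_n$. By the Markov property,
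$$E[p_{n'}\mid s_1,\dots,s_n]=p_nM^{n'-n},\qquad n'\ge n. \tag{1}$$
By the splitting lemma [1], at each stage the sender can induce any finitely supported distribution of beliefs whose mean is the receiver's prior for that stage.

### 2.3 The Sender's Optimization Problem

An *evaluation* is a probability $\theta$ on $\mathbb N=\{1,2,\dots\}$, extended by zero to $\mathbb Z$. We write $\bar\theta_h=\sum_{n>h}\theta_n$ and $\langle\theta,a\rangle=\sum_n\theta_na_n$. The *stream* of a policy is the sequence $c_n=E\,u(p_n)$. The value $v_\theta(q)$ is the supremum of $\langle\theta,c\rangle$ over all policies. We write $v_\delta$ when $\theta_n=(1-\delta)\delta^{n-1}$, and $v_n$ when $\theta$ is uniform on $\{1,\dots,n\}$.

Every game comes with a designated invariant distribution $\pi$ of $M$. Let $\mathbf m_\ell$ be row $\ell$ of $M$, and set
$$\Phi(\theta)=v_\theta(\pi),\qquad \Psi(\theta)=\sum_{\ell\in K}\pi^\ell\,v_\theta(\mathbf m_\ell).$$
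Thus $\Psi$ is the value when a preceding state $X_0\sim\pi$ is announced before play.

### 2.4 Clocks

A *clock* is a map $t:\mathbb N\to\mathbb N\cup\{\infty\}$. It instructs the sender to play, at stage $n$, stage $t(n)$ of a given policy. She is idle when $t(n)=\infty$. We use three classes of clocks.

- *Shifts* ($\mathrm{sh}$): for some $j\in\mathbb Z$, $t(n)=n+j$ when $n+j\ge1$, and $t(n)=\infty$ otherwise. The clock that is always idle is included.
- *Restarting clocks* ($\mathrm{re}$): $t(1)=1$ and $t(n+1)\in\{1,t(n)+1\}$.
- *Increasing clocks* ($\mathrm{in}$): $t(n)<t(n')$ whenever $n<n'$ and both values are finite.

Let $T$ be a random stage with law $\theta$. For a class $\mathcal C$, define
$$D_{\mathcal C}(\theta,\eta)=\min\ \sum_{m\ge1}\big(\eta_m-P(t(T)=m)\big)^+ . \tag{2}$$
The minimum is over random clocks $t\in\mathcal C$ independent of $T$, and it is attained (Lemma 1). The sum is the total variation distance between $\eta$ and the law of $t(T)$.

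Moving probability from the idle clock to another shift cannot increase this sum. Hence
$$D_{\rm sh}(\theta,\eta)=\min_{\rho\in\Delta(\mathbb Z)}\|\eta-\theta*\rho\|_{\rm TV}.$$

## 3 Main Results

### 3.1 The Effect of Stationary Dynamics

**Theorem 1.** *For evaluations $\theta$ and $\eta$, the following are equivalent.*

- *(a) $\Phi(\eta)\le\Phi(\theta)$ in every Markovian persuasion game.*
- *(b) This holds in every three-state game whose matrix $M$ is symmetric with positive entries.*
- *(c) This holds in every game in which the receiver has two actions.*
- *(d) $\eta=\theta*\rho$ for some probability $\rho$ on $\mathbb Z$.*

*Moreover, over all games with payoffs in $[0,1]$,*
$$\sup\big(\Phi(\eta)-\Phi(\theta)\big)=D_{\rm sh}(\theta,\eta).$$
*The supremum is unchanged if $M$ is required to be irreducible and aperiodic.*

The supremum places no bound on the numbers of states or actions. The equivalence fails if one tests only two-state games (Appendix A.3). We do not determine the order that those games induce.

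**Corollary 1.** *Let $r\in\{0,\dots,n-1\}$ be the remainder of $m$ modulo $n$. Over games with payoffs in $[0,1]$,*
$$\sup\big(v_m(\pi)-v_n(\pi)\big)=\frac{r(n-r)}{mn}.$$
*In particular, $v_m(\pi)\le v_n(\pi)$ in every game if and only if $n$ divides $m$.*

**A Glimpse at the Proof Technique of Theorem 1.** Suppose that the state records the last few tosses of a coin. The sender is paid only when exactly one recorded toss is unknown to the receiver, and her payment depends on the age of that toss. To be paid once, she must disclose all the other tosses. If only old tosses are rewarded, then for a long time she can be paid only for this same secret, whose age grows by one at each stage. Her only real choice is therefore a shift of the reward sequence. With three states, beliefs placed on two arcs of parabolas produce the same lock-in.

### 3.2 When Patience Hurts

Let $\theta_n>0$ for all $n$. Following [13], call $\eta$ *more patient* than $\theta$ if $\eta_n/\theta_n$ is non-decreasing. Define $b_1,b_2,\dots$ recursively by
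$$\theta_n=\sum_{j=1}^{n-1}b_j\theta_{n-j},\qquad n\ge2. \tag{3}$$
The sequence $(\theta_{n+1}/\theta_1)_{n\ge0}$ is a *renewal sequence* if all $b_j\ge0$. It then lists the renewal probabilities of a process with defective inter-arrival law $b$.

**Theorem 2.** *Let $\theta$ be strictly positive. Then $\Phi(\eta)\le\Phi(\theta)$ for every game and every more patient $\eta$ if and only if $(\theta_{n+1}/\theta_1)_{n\ge0}$ is a renewal sequence.*

*If it is not, let $\eta$ be obtained by raising the first discount factor $\theta_2/\theta_1$ by any positive amount, keeping all later ratios $\theta_{n+1}/\theta_n$ fixed. Then $\Phi(\eta)>\Phi(\theta)$ in some three-state game.*

Kaluza [7] proved that all $b_j\ge0$ whenever $\theta_n^2\le\theta_{n-1}\theta_{n+1}$ for all $n\ge2$. So more patience never helps a sender whose one-period discount factors are non-decreasing in time. This covers the quasi-hyperbolic weights $(1,\beta\delta,\beta\delta^2,\dots)$ with $0<\beta\le1$, and the hyperbolic weights $(1+\alpha n)^{-\gamma}$ with $\alpha>0$ and $\gamma>1$. In contrast, $\theta_3/\theta_2<\theta_2/\theta_1$ gives $b_2<0$.

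### 3.3 The Possible $\delta$-Trajectories

**Theorem 3.** *A function on $[0,1)$ is a uniform limit of trajectories $\delta\mapsto v_\delta(\pi)$ if and only if it extends to a continuous non-increasing function on $[0,1]$. The approximating games can be taken to have three states and a symmetric matrix with positive entries.*

The payoffs of the approximating games are not required to be uniformly bounded.

### 3.4 The Opposite Monotonicity

Lehrer and Shaiderman [12] showed, for irreducible $M$, that certain averages of discounted values are non-decreasing in $\delta$ (see [17, Theorem 2]). When $M$ is invertible, $\Psi$ is one of these averages. For $\Psi$ the full order is as follows.

**Theorem 4.** *Over all games with payoffs in $[0,1]$,*
$$\sup\big(\Psi(\eta)-\Psi(\theta)\big)=D_{\rm re}(\theta,\eta).$$
*The supremum is unchanged if $M$ is required to be irreducible and aperiodic. In particular, $\Psi(\eta)\le\Psi(\theta)$ in every game if and only if $\eta$ is the law of $t(T)$ for some random restarting clock $t$ independent of $T\sim\theta$.*

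### 3.5 Application to Zero-Sum Repeated Games

A *Markov chain game* has finite action sets $I,J$ and payoff matrices $(G^\ell)_{\ell\in K}$. At stage $n$, Player 1 alone observes $X_n$. The players then choose $i_n$ and $j_n$ simultaneously, and both actions are announced. Player 2 pays $G^{X_n}(i_n,j_n)$ without observing the amount. Let $V_\theta(q)$ be the value under the evaluation $\theta$, and define $\Phi$ and $\Psi$ from $V_\theta$ as before. Payoffs in $[0,1]$ now means $0\le G\le1$.

**Theorem 5.** *Theorems 1–4 and Corollary 1 hold for Markov chain games, with condition (c) referring to the actions of Player 1.*

An *Aumann–Maschler game* is a Markov chain game in which $M$ is the identity. The prior $q$ is arbitrary.

**Theorem 6.** *For evaluations $\theta$ and $\eta$, the following are equivalent.*

- *(a) $V_\eta(q)\le V_\theta(q)$ in every Aumann–Maschler game.*
- *(b) This holds in every such game with two equally likely states.*
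- *(c) $\eta$ is the law of $t(T)$ for some random increasing clock $t$ independent of $T\sim\theta$.*

*Over all Aumann–Maschler games with payoffs in $[0,1]$, the supremum of $V_\eta(q)-V_\theta(q)$ is $D_{\rm in}(\theta,\eta)$.*

The table gives, in two basic cases, the exact condition under which $\eta$ never yields a higher value than $\theta$. The entries are verified in Appendix A.2.

| Value | $\theta$ geometric, $0<\delta<1$; any $\eta$ | $\theta$ has horizon $n$; $\eta$ has horizon $m$ |
|---|---|---|
| $\Phi$ | $\eta_{j+1}\ge\delta\eta_j$ for all $j$ | $n$ divides $m$ |
| $\Psi$ | $\eta_{j+1}\le\delta\eta_j$ for all $j$ | $m$ divides $n$ |
| Aumann–Maschler | $\eta_j\le(1-\delta)\sum_{i\ge j}\eta_i$ for all $j$ | $n\le m$ |

## 4 The Toolbox

### 4.1 Duality

A *test sequence* is a finitely supported $a:\mathbb N\to[0,1]$, with the convention $a_\infty=0$. Set
$$H_{\mathcal C}(a,\theta)=\sup_{t\in\mathcal C}\sum_n\theta_na_{t(n)} .$$

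**Lemma 1.** *For each of the three classes, the minimum in (2) is attained, and*
$$D_{\mathcal C}(\theta,\eta)=\sup_a\big\{\langle\eta,a\rangle-H_{\mathcal C}(a,\theta)\big\},$$
*where $a$ ranges over test sequences.*

*Proof.* Regard $\mathbb N\cup\{\infty\}$ as the one-point compactification of $\mathbb N$. Each class is closed in the product topology, so the laws of random clocks form a weakly compact convex set. For finite $m$ the set $\{m\}$ is open and closed, so $P(t(T)=m)$ is a continuous affine function of the law. By dominated convergence the sum in (2) is also continuous, and its minimum is attained.

Let $D^N$ be the minimum when the sum is restricted to $m\le N$. Then $D_{\mathcal C}-\bar\eta_N\le D^N\le D_{\mathcal C}$. By the minimax theorem,
$$D^N=\min\ \max_{a\in[0,1]^N}\sum_{m\le N}a_m\big(\eta_m-P(t(T)=m)\big)=\max_{a\in[0,1]^N}\big\{\langle\eta,a\rangle-H_{\mathcal C}(a,\theta)\big\}.$$
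Let $N\to\infty$. ∎

### 4.2 Imitation

The next lemma uses the memory restoration of [17] and the restarts of [12]. Averaging over clocks generalizes Sorin's identity between discounted sums [18, Proposition 3.11].

**Lemma 2.** *In a game with payoffs in $[0,1]$,*
$$\Phi(\eta)-\Phi(\theta)\le D_{\rm sh}(\theta,\eta)\quad\text{and}\quad\Psi(\eta)-\Psi(\theta)\le D_{\rm re}(\theta,\eta).$$

*Proof.* Fix a policy $\sigma$ with stream $c$, and a clock $t$ in the relevant class. We construct a policy whose expected payoff at stage $n$ is $c_{t(n)}$ whenever $t(n)$ is finite.

*A shift by $j\le0$.* The sender is silent for $|j|$ stages and then starts $\sigma$. The state at that moment has law $\pi$.

*A shift by $j>0$.* After seeing $X_1$, she draws fictitious states $X_{1-j},\dots,X_0$ from their conditional law given $X_1$ in the stationary chain. The extended sequence is again a stationary chain with matrix $M$. She runs $\sigma$ on it, and sends the first $j+1$ signals together at stage 1.

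*A restarting clock.* Here $\sigma$ depends on the announced state $X_0$, and $c$ is averaged over $X_0\sim\pi$. At each stage $n$ with $t(n)=1$, she announces $X_{n-1}$ and starts $\sigma$ afresh. The state $X_{n-1}$ has law $\pi$. Given it, the earlier signals are independent of the states and signals of the new run. So the beliefs in this run have the same laws as under $\sigma$.

Since $u\ge0$, the value for $\theta$ is at least $\sum_n\theta_nc_{t(n)}$, where $c_\infty=0$. Average over a random clock that attains (2). As $0\le c_m\le1$, the value for $\theta$ is at least
$$\sum_mP(t(T)=m)\,c_m\ \ge\ \langle\eta,c\rangle-D_{\mathcal C}(\theta,\eta).$$
Take the supremum over $\sigma$. ∎

### 4.3 Polyhedral Payoffs

**Lemma 3.** *Let $F_1,\dots,F_k\subseteq\Delta(K)$ be polytopes, possibly single points, and let $w_1,\dots,w_k\ge w_0$. There are a finite set $B$ and utilities $U,W$ for which*
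$$u(p)=\max\big(\{w_0\}\cup\{w_i:p\in F_i\}\big).$$

*Proof.* Describe each $F_i$ by finitely many inequalities $\langle p,y\rangle\ge0$ with $y\in\mathbb R^K$. An action $b$ is a subset of the vectors used, and $W(\ell,b)=\sum_{y\in b}y^\ell$. Let $U(\ell,b)$ be the largest $w_i$ such that $b$ contains all the vectors describing $F_i$, or $w_0$ if there is no such $i$.

At a belief $p$, the set $\{y:\langle p,y\rangle\ge0\}$ is optimal for the receiver and contains every other optimal set. Since $U$ is non-decreasing in $b$, this set determines $u(p)$. ∎

## 5 Proof of Theorems 1 and 4

### 5.1 The Plan of the Proof

In the following propositions $h\ge1$ is an integer, and $a_j=0$ for $j>N$.

**Proposition 1.** *For every test sequence $a$, there is a game with payoffs in $[0,1]$ and an irreducible aperiodic chain such that, for all $\theta$,*
$$\langle\theta,a\rangle\le\Phi(\theta)\le H_{\rm sh}(a,\theta)+\bar\theta_h .$$
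*There is another such game with $\langle\theta,a\rangle\le\Psi(\theta)\le H_{\rm re}(a,\theta)$ for all $\theta$.*

For Theorem 3 we need rewards of either sign. For a real sequence $a$, set
$$H^*(a,\theta)=\sup_{\tau,j\ge1}\ \sum_{n\ge\tau}\theta_na_{j+n-\tau}.$$
Taking $j>N$ shows that $H^*\ge0$. If $a\ge0$, then $H^*=H_{\rm sh}$.

**Proposition 2.** *For every finitely supported real sequence $a$, there is a three-state game with a symmetric positive matrix such that, for all $\theta$,*
$$H^*(a,\theta)\le\Phi(\theta)\le H^*(a,\theta)+2\|a\|_\infty\,\bar\theta_h .$$

**Proposition 3.** *For every test sequence $a$ and every $\theta$ with $\bar\theta_h<1$, there are a two-action game and $\kappa>0$ such that, for all $\eta$,*
$$\Phi(\eta)-\Phi(\theta)\ge\kappa\big(\langle\eta,a\rangle-H_{\rm sh}(a,\theta)-\bar\theta_h\big).$$

These imply the theorems. Lemma 2 bounds both suprema from above. Proposition 1 with $h\to\infty$, together with Lemma 1, bounds them from below. Every game can be rescaled to have payoffs in $[0,1]$, and the minimum in (2) is attained. This proves Theorem 4 and the equivalence of (a) and (d).

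Clearly (a) implies (b) and (c). If (d) fails, Lemma 1 gives a test sequence with $\langle\eta,a\rangle>H_{\rm sh}(a,\theta)$. For large $h$, Proposition 2 then contradicts (b), and Proposition 3 contradicts (c).

### 5.2 Proof of Proposition 1

Let $(\xi_j)_{j\in\mathbb Z}$ be independent fair bits, and let
$$X_n=(\xi_n,\xi_{n-1},\dots,\xi_{n-L+1})\in\{0,1\}^L .$$
All entries of $M^L$ equal $2^{-L}$, so the chain is irreducible and aperiodic, and $\pi$ is uniform.

Fix rewards $w_1,\dots,w_L\in[0,1]$. Let $u(p)=w_i$ if $p$ is uniform on two states that differ only in position $i$, and let $u(p)=0$ otherwise. Lemma 3 provides such a game.

Consider a play of any policy. Call stage $n$ *paid* if $u(p_n)>0$. At a paid stage the receiver knows every bit of $X_n$ except one, say $\xi_{\beta(n)}$. Here $n-L<\beta(n)\le n$, and the payoff is $w_{n-\beta(n)+1}$. A bit that is known once remains known, almost surely. Therefore, for paid stages $n<n'$,
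$$\beta(n')=\beta(n)\quad\text{or}\quad\beta(n')>n. \tag{4}$$

*The game for $\Phi$.* Take $L=h+N$, with $w_i=0$ for $i\le h$ and $w_{h+j}=a_j$. By disclosing every bit except $\xi_{1-h}$, the sender earns $a_n$ at stage $n$. This gives the lower bound.

At a paid stage $n\le h$ the hidden position exceeds $h$, so $\beta(n)\le0$. By (4), $\beta$ is constant over these stages. They therefore pay $a_{n+j}$ for a single shift $j=1-\beta-h$. Thus $\sum_{n\le h}\theta_nu(p_n)\le H_{\rm sh}(a,\theta)$ along the play. The later stages contribute at most $\bar\theta_h$.

*The game for $\Psi$.* Take $L=N$ and $w=a$. By disclosing every bit except $\xi_1$, the sender earns $a_n$ at stage $n$.

Since $X_0$ is known, $\beta(n)\ge1$ at every paid stage. Let $t$ be the clock that restarts at stage 1 and at all the stages $\beta(n)$. Fix a paid stage $n$. We claim that no $\beta(n')$ satisfies $\beta(n)<\beta(n')\le n$. For $n'>n$ this is (4). For $n'<n$, (4) gives either $\beta(n')=\beta(n)$ or $\beta(n')\le n'<\beta(n)$.

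Hence $t(n)=n-\beta(n)+1$ at every paid stage, and the total payoff along the play is at most $H_{\rm re}(a,\theta)$. ∎

### 5.3 Proof of Proposition 2

**The chain.** Choose $\lambda\in(0,1)$ with $\lambda^{N+h}\ge1/2$. With the row vectors $\mathbf 1=(1,1,1)$, $e=(1,-1,0)$ and $e'=(1,1,-2)$, set
$$M=\tfrac13\mathbf 1^{\top}\mathbf 1+\tfrac{\lambda}{2}\,e^{\top}e+\tfrac{\lambda^2}{6}\,e'^{\top}e'.$$
This matrix is symmetric and stochastic, and its diagonal is positive. Its off-diagonal entries are $(1-\lambda)(2-\lambda)/6$ and $(1-\lambda^2)/3$, which are also positive. So $\pi$ is uniform.

Identify the belief $\pi+(xe+ye')/6$ with the point $(x,y)$. The simplex contains $[-1,1]^2$, the prior is the origin, and $M$ acts by $(x,y)\mapsto(\lambda x,\lambda^2y)$. The points $z_j=(\lambda^j,\lambda^{2j})$, $j\ge1$, satisfy $(\pm z_j)M=\pm z_{j+1}$.

**The payoff.** For $j\le N+h$, define the affine function
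$$\varphi_j(x,y)=y-2\lambda^jx+\lambda^{2j}.$$
Since $\lambda^j\ge1/2$, we have $|\lambda^i-\lambda^j|\le\lambda^j$ for every $i\ge1$. Hence
$$\varphi_j(z_i)=(\lambda^i-\lambda^j)^2,\qquad \varphi_j(-z_i)=2\lambda^{2j}-(\lambda^i-\lambda^j)^2\ge\tfrac14 .$$
Put $\gamma=(1-\lambda)^2/4$. Then $\varphi_j(z_j)=0$, while $\varphi_j\ge\gamma$ at the origin and at every point $\pm z_i$ other than $z_j$. Let
$$C=\{p\in\Delta(K):\ \varphi_j(p)\ge\gamma\text{ and }\varphi_j(-p)\ge\gamma\text{ for all }j\le N+h\}.$$
This polytope contains the origin, and it contains $\pm z_i$ exactly when $i>N+h$.

By Lemma 3, for any $R\ge\|a\|_\infty$ there is a game with
$$u(\pm z_j)=a_j\ \ (j\le N+h),\qquad u=0\text{ on }C,\qquad u=-R\text{ elsewhere}.$$
Let $\Lambda=2\|a\|_\infty/\gamma$. For each $j\le N+h$, the inequality $u\le a_j+\Lambda\varphi_j$ holds on $C$ and at all the points $\pm z_i$. Choose $R$ so large that it holds on the whole simplex, for all these $j$. Symmetrically, $u(p)\le a_j+\Lambda\varphi_j(-p)$. Taking expectations, for any random belief $p$ we obtain
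$$Ep=\pm z_j,\ \ j\le N+h\quad\Longrightarrow\quad E\,u(p)\le a_j. \tag{5}$$

**The lower bound.** The sender stays silent before stage $\tau$, then splits the origin equally between $z_j$ and $-z_j$, and stays silent afterwards. Since $u(\pi)=0$ and $u(\pm z_i)=a_i$ for all $i$, she earns $\sum_{n\ge\tau}\theta_na_{j+n-\tau}$.

**The upper bound.** Fix any policy. Let $\tau$ be the first stage at which the belief lies in $\{\pm z_1,\dots,\pm z_N\}$, and write $p_\tau=\pm z_j$. Before $\tau$ the payoffs are non-positive.

For $\tau\le n\le h$, equation (1) shows that the conditional mean of $p_n$, given the signals up to stage $\tau$, is $\pm z_{j+n-\tau}$. This index is at most $N+h$. By (5), the conditional expected payoff at stage $n$ is at most $a_{j+n-\tau}$. Thus
$$\sum_{n\le h}\theta_nE\,u(p_n)\le E\sum_{n=\tau}^{h}\theta_na_{j+n-\tau}\le H^*(a,\theta)+\|a\|_\infty\bar\theta_h,$$
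where the middle sum is zero if $\tau>h$. The later stages add at most $\|a\|_\infty\bar\theta_h$. ∎

### 5.4 Proof of Proposition 3

Let $S=\{n\le h:\theta_n>0\}$, $R=\max_{n\in S}1/\theta_n$ and $L=N+h$. The states are the residues modulo $L$ and two further states, $*$ and $\dagger$. The chain adds one to a residue and fixes $*$ and $\dagger$. The prior is uniform, with mass $\kappa=1/(L+2)$ on each state. Let $\tilde a$ be the $L$-periodic extension of $(a_1,\dots,a_L)$.

Action 0 pays zero to both players. Action 1 pays as follows.

| | residue $j$ | $*$ | $\dagger$ |
|---|---|---|---|
| Receiver | $1$ | $-1$ | $-L$ |
| Sender | $\tilde a_j-1$ | $R$ | $0$ |

Suppose the sender discloses only whether $X_1\in\{*,1\}$. If so, the receiver is indifferent at every stage, and action 1 is weakly better for her. If not, he always takes action 0. Hence $\Phi(\eta)\ge\kappa(R-1+\langle\eta,a\rangle)$.

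Now fix any policy. Let $A_n$ be the event that action 1 is taken at stage $n$, and let $A=\bigcap_{n\in S}A_n$. Put $e_n=P(X_1=*,\ A_n^c)$, and let $Z$ be the event that $X_1$ is a residue. At the last stage of $S$, the receiver knows whether $A$ occurs, and on $A$ he is willing to take action 1. Therefore
$$P(A\cap Z)\ge P(A,\ X_1=*)\ge\kappa-\sum_{n\in S}e_n .$$
Any $h$ consecutive integers meet at most one periodic copy of the support of $a$. So on $Z$,
$$\sum_{n\in S}\theta_n(1-\tilde a_{X_n})\ge\gamma:=\big(1-\bar\theta_h-H_{\rm sh}(a,\theta)\big)^+ .$$
All the sender's payoffs in residue states are non-positive. Her total payoff is thus at most
$$R\kappa-\sum_{n\in S}R\theta_ne_n-\gamma\Big(\kappa-\sum_{n\in S}e_n\Big)\le\kappa(R-\gamma),$$
because $R\theta_n\ge1\ge\gamma$ on $S$. Subtracting this from the lower bound on $\Phi(\eta)$ proves the claim. ∎

## 6 Proof of Theorems 2 and 3

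### 6.1 Proof of Theorem 2

Since $\theta_1>0$ and $\eta$ is supported on $\mathbb N$, any probability $\rho$ with $\eta=\theta*\rho$ is supported on $\{0,1,\dots\}$. Equation (3) is the formal power series identity
$$\Big(\sum_n\theta_nz^{n-1}\Big)\Big(1-\sum_jb_jz^j\Big)=\theta_1 .$$
So the unique solution of $\eta=\theta*\rho$ on this support is
$$\rho_{n-1}=\frac1{\theta_1}\Big(\eta_n-\sum_{j=1}^{n-1}b_j\eta_{n-j}\Big),\qquad n\ge1. \tag{6}$$
If these numbers are non-negative, summing $\eta=\theta*\rho$ shows that they add up to one. Thus condition (d) of Theorem 1 holds exactly when they are non-negative.

Suppose that all $b_j\ge0$ and that $\eta$ is more patient than $\theta$. Then $\rho_0\ge0$, and for $n\ge2$,
$$\sum_{j<n}b_j\eta_{n-j}\le\frac{\eta_n}{\theta_n}\sum_{j<n}b_j\theta_{n-j}=\eta_n .$$
So (d) holds. This computation is classical in the comparison of Nörlund means; see Hardy [5, Theorem 23].

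Conversely, raise the first discount factor by a factor $1+\varepsilon$. Then $\eta_1=c\theta_1$ and $\eta_n=c(1+\varepsilon)\theta_n$ for $n\ge2$, where $c>0$ is a normalizing constant. This $\eta$ is more patient than $\theta$, and (6) gives $\rho_j=c\varepsilon b_j$ for $j\ge1$. If some $b_j$ is negative, then (d) fails, and so does (b). ∎

### 6.2 Proof of Theorem 3

Every trajectory is bounded. It is non-increasing by [17], or by Theorem 2. It is continuous because $\Phi$ is Lipschitz in the $\ell^1$ norm. Hence it extends to a continuous non-increasing function on $[0,1]$, and so does any uniform limit of trajectories.

Conversely, let $f$ be such a function and let $\varepsilon>0$. Adding a constant to $U$ translates the trajectory, so we may assume $f(1)=0$. Choose $k\ge2$ such that $f$ varies by at most $\varepsilon$ on intervals of length $2/k$. Then choose $m$ such that
$$\zeta:=(m+1)(1-1/k)^m$$
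satisfies $\zeta\le1$ and $\zeta f(0)\le\varepsilon$.

For $1\le i\le k-1$, put $f_i=f(i/k)\ge0$. Let block $i$ consist of $m$ copies of $f_i$, followed by the single entry $-mf_i(k/i)^m$. Let $a$ be the concatenation of blocks $1,\dots,k-1$, followed by zeros. For geometric weights a delay only multiplies the sum by a power of $\delta$, so $H^*$ equals
$$g(\delta)=\sup_{j\ge1}\ (1-\delta)\sum_{n\ge0}\delta^na_{j+n}\ \ge0 .$$

*We claim that $g\le f$.* If $\delta\ge i/k$, a final segment of block $i$ containing $r\le m$ copies of $f_i$ has discounted sum at most
$$rf_i-\delta^rmf_i(k/i)^m\le0 .$$
If $\delta<i/k$, every entry of block $i$ is at most $f_i\le f(\delta)$. Since $f(\delta)\ge0$, the claim follows.

*We claim that $g\ge f-2\varepsilon$.* If $\delta\le(i-1)/k$, the normalized discounted sum of the whole of block $i$ is at least
$$f_i\big(1-\delta^m-m(\delta k/i)^m\big)\ge f_i(1-\zeta)\ge0 .$$
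For $\delta\le1-2/k$, start at the first block with $\delta\le(i-1)/k$. It yields at least $f_i-\varepsilon\ge f(\delta)-2\varepsilon$, and all later blocks contribute non-negative amounts. For $\delta>1-2/k$, we have $g(\delta)\ge0\ge f(\delta)-\varepsilon$.

Apply Proposition 2 with $h$ so large that $2\|a\|_\infty(1-1/k)^h\le\varepsilon$. Then $v_\delta(\pi)\ge f(\delta)-2\varepsilon$ for all $\delta$, and $v_\delta(\pi)\le f(\delta)+\varepsilon$ for $\delta\le1-1/k$. For larger $\delta$, monotonicity gives
$$v_\delta(\pi)\le f(1-1/k)+\varepsilon\le f(\delta)+2\varepsilon .\qquad∎$$

## 7 Proof of Theorems 5 and 6

### 7.1 Streams and Imitation

Call a strategy of Player 1 *autonomous* if it ignores the actions of Player 2. Its stream is
$$c_n=E\,\min_{j\in J}E\big[G^{X_n}(i_n,j)\mid i_1,\dots,i_{n-1}\big].$$
We use the standard fact that $V_\theta$ is the supremum of $\langle\theta,c\rangle$ over autonomous strategies.

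Indeed, such a strategy guarantees its stream, because Player 2 learns nothing from his own actions. Conversely, against an arbitrary strategy let Player 2 use pure myopic best replies. His actions are then functions of Player 1's earlier actions. Substituting these functions into Player 1's strategy gives an autonomous strategy whose stream is the resulting sequence of expected payoffs.

By Jensen's inequality, giving Player 2 less information can only raise the stream. Player 1 can therefore imitate as in Lemma 2, with two changes. He keeps the fictitious actions and the states $X_{n-1}$ to himself, and he plays a fixed action at idle stages. His payoff at a non-idle stage $n$ is then at least $c_{t(n)}$.

When $M$ is the identity, he can follow any increasing clock. He privately draws the whole action sequence given the state, and plays its term $t(n)$ at stage $n$. Player 2 has then seen only terms of smaller index.

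Averaging as in Lemma 2 gives the three upper bounds $D_{\rm sh}$, $D_{\rm re}$ and $D_{\rm in}$ for payoffs in $[0,1]$.

### 7.2 The Modification of Proposition 1

Replace the bits of Section 5.2 by independent uniform symbols from a large alphabet $A$, and keep $L$ and $w$. Player 1 names a position $i$ and announces symbols for all the other positions. Player 2 chooses a list of at most $hL$ symbols. The payoff is $w_i$ if the announcement is correct and the symbol in position $i$ is not on the list. Otherwise it is zero.

Player 1 can hide the same coordinate as in Section 5.2 and announce the rest truthfully. The list is then independent of the hidden symbol, so he earns at least $a_n(1-hL/|A|)$ at stage $n$.

During the first $h$ stages, Player 2 can list every symbol announced so far, together with the symbols of $X_0$ if he was told them. Then (4) holds for the paid stages up to $h$, and $\beta\ge1$ if $X_0$ was announced. The arguments of Section 5.2 bound the value by $H_{\rm sh}(a,\theta)+\bar\theta_h$ and $H_{\rm re}(a,\theta)+\bar\theta_h$, respectively.

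For Aumann–Maschler games, let the constant state $x$ be uniform on $A^N$. Player 1 announces a word of some length $i\in\{1,\dots,N\}$, and Player 2 lists at most $hN$ symbols. The payoff is $a_i$ if the word is $(x_1,\dots,x_i)$ and $x_i$ is not listed. Otherwise it is zero.

Announcing the first $n$ symbols at stage $n\le N$ earns at least $a_n(1-hN/|A|)$. If Player 2 lists all announced symbols, the lengths at the paid stages up to $h$ strictly increase. So $V_\theta\le H_{\rm in}(a,\theta)+\bar\theta_h$.

In each case let $|A|\to\infty$, then $h\to\infty$, and apply Lemma 1. This proves the three formulas for the suprema, and hence the three characterizations over all games.

### 7.3 The Deduction of Theorem 5

It remains to transfer the three-state and two-action examples. We use an auxiliary game of the kind introduced by Hart and Schmeidler [6]. Given a persuasion game and $R>0$, let $I=B$, let $J$ be the set of maps $d:B\to B$, and set
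$$G^\ell(b,d)=U(\ell,b)+R\big(W(\ell,b)-W(\ell,d(b))\big).$$
Write $V^R_\theta$ for its value.

**Lemma 4.** *For every $\theta$ and $q$, $V^R_\theta(q)$ decreases to $v_\theta(q)$ as $R\to\infty$.*

*Proof.* View an autonomous strategy as a policy that recommends actions. Its stream is $g_n-Rr_n$, where $g_n=E\,U(X_n,i_n)$ and
$$r_n=\sum_{i_1,\dots,i_n}\max_{b\in B}\sum_\ell P(i_1,\dots,i_n,X_n=\ell)\big(W(\ell,b)-W(\ell,i_n)\big)\ge0 .$$
Note that $r_n=0$ exactly when the recommendation at stage $n$ is almost surely optimal for the receiver.

The functions $\langle\theta,g\rangle$ and $\langle\theta,r\rangle$ are continuous on the compact space of autonomous behavioral strategies. Hence $V_\theta^R$ decreases to the maximum of $\langle\theta,g\rangle$ subject to $\langle\theta,r\rangle=0$. Under this constraint, $g_n\le E\,u(p_n)$ whenever $\theta_n>0$. So the limit is at most $v_\theta$.

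Conversely, take any policy and replace each signal by the action it induces. An action that is optimal at several beliefs is optimal at their average. Thus all $r_n$ vanish, and $g$ is the stream of the original policy. ∎

The strict inequalities given by Propositions 2 and 3 therefore persist for large $R$. This proves Theorem 1 for Markov chain games. Theorem 2 and Corollary 1 follow from it as before.

For Theorem 3, Dini's theorem makes the convergence in Lemma 4 uniform on each interval $[0,\delta_0]$. For $\delta\ge\delta_0$, monotonicity gives $v_\delta(\pi)\le V^R_\delta(\pi)\le V^R_{\delta_0}(\pi)$. Since $v_\delta(\pi)$ has a limit as $\delta\to1$, the convergence is uniform on $[0,1)$. ∎

### 7.4 The Deduction of Theorem 6

Only (b)⇒(c) remains. If (c) fails, Lemma 1 gives a test sequence $a$, supported in $\{1,\dots,N\}$, and an integer $h$ such that
$$\langle\eta,a\rangle>H_{\rm in}(a,\theta)+\bar\theta_h .$$
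Let $S=\{n\le h:\theta_n>0\}$. Take $R\ge2$ such that $R\theta_n\ge1$ for all $n\in S$.

The state $x$ is a fair bit. Each player either passes or makes a *claim*, which consists of a level in $\{1,\dots,N\}$ and a bit. For a claim $(i,y)$ of Player 1 and a claim $(j,z)$ of Player 2, the payoff is
$$a_i\mathbf 1\{i>j\}-R^{3i-1}\mathbf 1\{y\ne x\}+R^{3j-2}\mathbf 1\{z\ne x\}.$$
A pass has level 0, and the error term of a player who passes is omitted.

*The lower bound for $\eta$.* By successive independent flips, Player 1 generates a Markov chain of bits $x\to Y_N\to\dots\to Y_1$ with $P(Y_i\ne x)=R^{-3i}$. He claims $(n,Y_n)$ at stage $n\le N$, and passes afterwards. His expected error cost at each claim is $1/R$.

Before stage $n\le N$, Player 2 assigns probability at least $\frac12R^{-3(n-1)}$ to each state. A claim of level $j\ge n$ thus costs him at least $R/2\ge a_n$ in expectation. Any lower level concedes $a_n$. Therefore $V_\eta\ge\langle\eta,a\rangle-1/R$.

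*The upper bound for $\theta$.* At each stage in $S$, Player 2 copies a highest-level claim that Player 1 made at an earlier stage in $S$. If there is none, or if the stage is not in $S$, he passes.

Within $S$, the levels at which the first term is positive strictly increase. So the first terms add up to at most $H_{\rm in}(a,\theta)+\bar\theta_h$.

Player 2 errs only by copying a wrong claim. A wrong claim of level $i$ at stage $n\in S$ costs Player 1 the amount $\theta_nR^{3i-1}\ge R^{3i-2}$. All its later copies together return at most $R^{3i-2}$ to him. Hence the error terms have a non-positive sum, and $V_\theta\le H_{\rm in}(a,\theta)+\bar\theta_h$.

For large $R$ we obtain $V_\eta>V_\theta$, so (b) fails. ∎

## Appendix A: Case Studies and Calculations

### A.1 Proof of Corollary 1

Write $m=kn+r$. Let $\theta$ and $\eta$ be uniform on the first $n$ and the first $m$ stages, respectively.

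Give $\rho$ mass $n/m$ at each of $0,n,\dots,(k-1)n$, and mass $r/m$ at $kn$. Then $\theta*\rho$ agrees with $\eta$ on the first $kn$ stages, and equals $r/(mn)$ on the next $n$ stages. Thus
$$D_{\rm sh}\le r\Big(\frac1m-\frac r{mn}\Big)=\frac{r(n-r)}{mn}.$$

Conversely, let $a$ be the indicator of the stages up to $m$ that are congruent to one of $1,\dots,r$ modulo $n$. Then $\langle\eta,a\rangle=(k+1)r/m$ and $H_{\rm sh}(a,\theta)\le r/n$. Since $(k+1)r/m-r/n=r(n-r)/(mn)$, Lemma 1 gives the matching lower bound. ∎

### A.2 The Entries of the Table

*Shifts.* For geometric $\theta$, apply (6) with $b_1=\delta$ and $b_j=0$ for $j\ge2$. The entry for horizons is Corollary 1.

*Restarting clocks.* Reading $j+1$ at one stage requires reading $j$ at the previous stage. For geometric $\theta$ this gives $\eta_{j+1}\le\delta\eta_j$. Conversely, let the clock advance from $j$ with probability $\eta_{j+1}/(\delta\eta_j)$, and restart otherwise. The law of $t(T)$ then has the same successive ratios as $\eta$, so it equals $\eta$.

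For horizons, let $N_j$ count the stages up to $n$ at which the clock reads $j$. These counts are non-increasing in $j$. A uniform law on $\{1,\dots,m\}$ therefore forces $N_1=\dots=N_m$ and $N_{m+1}=0$ almost surely, so $m$ divides $n$. In that case, restart every $m$ stages.

*Increasing clocks.* Let $\theta$ be geometric. If $t(T)$ has law $\eta$, then almost surely $t$ is never idle. Given $t$, we have $P(t(T)=j)\le(1-\delta)P(t(T)\ge j)$, and averaging gives the stated condition.

Conversely, the condition makes the hazard rates $r_j=\eta_j/\sum_{i\ge j}\eta_i$ well defined and at most $1-\delta$. Mark each integer $j$ independently with probability $r_j/(1-\delta)$, and let $t(n)$ be the $n$-th marked integer. Then $t(T)$ has hazard rates $r_j$, so its law is $\eta$.

For horizons, $P(t(T)=j)\le1/n$ for every finite $j$, which forces $n\le m$. If $n\le m$, let $t$ enumerate a uniformly random $n$-element subset of $\{1,\dots,m\}$.

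### A.3 Two States Do Not Suffice in Theorem 1

Let $\theta$ put mass $1/2$ on each of stages 1 and 3, and let $\eta$ put all its mass on stage 1. A point mass is not a convolution of $\theta$, so (d) fails.

With two states, $pM^2=\lambda^2p+(1-\lambda^2)\pi$ for all $p$, where $\lambda\in[-1,1]$ is the second eigenvalue of $M$. Let the sender use any split $\mu$ of $\pi$ at stage 1 and stay silent at stage 2. At stage 3 she can split $p_1M^2$ according to the mixture that puts weight $\lambda^2$ on $p_1$ and weight $1-\lambda^2$ on $\mu$. Then $p_3$ also has law $\mu$. This is the return to a fixed split that is familiar for homothetic chains [11]. Hence $\Phi(\eta)\le\Phi(\theta)$ in every two-state persuasion game.
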